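# A Short Proof that Local Minima Separate Strongly Super-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of a theorem of Palmer, Kreutz-Delgado, and Makeig. For a whitened mixture of i.i.d., zero mean, strongly super-Gaussian sources, and an even nonlinearity $\varphi$ whose derivative is star-shaped downward, the local minima of $E\{\varphi(\mathbf w^T\mathbf x)\}$ on the unit sphere are exactly the separating solutions. We assume that this expectation is finite, and we exclude Gaussian sources and quadratic $\varphi$, for which it is constant. The proof replaces $\varphi$ by the parabolic caps $(a-y^2)_+$. For a cap, spherical symmetry in $\mathbb R^5$ removes all but two sources, and a quarter turn of the plane compares the remaining two.

## 1 Introduction

Benveniste, Goursat, and Ruget [2] showed that a shape condition on the source density can rule out spurious local minima in blind deconvolution. Palmer, Kreutz-Delgado, and Makeig [10] named the super-Gaussian form of this condition *strong super-Gaussianity*. They extended the result, in the setting of independent component analysis (ICA), to nonlinearities whose derivative is star-shaped downward [10, Thm. 6]. Their proof rotates two coefficients at a time. It absorbs the other sources using two convolution theorems that are stated without proof [10, Thms. 4 and 5]. It then determines the sign of a double integral in polar coordinates, taken from [2], which involves both the nonlinearity and the score function. We know of no other proof in this generality.

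In this paper we keep the rotation of two coefficients, but first reduce to the caps $(a-y^2)_+$. This simplifies both steps. All that is needed about convolution follows from the fact that a sum of independent spherically symmetric vectors is spherically symmetric. The derivative along the rotation becomes a correlation over a strip, whose sign is found without polar coordinates or the score function. No result of [2] or [10] is assumed.

Several ingredients are classical. Testing on $(a-v)_+$ is standard in the theory of convex inequalities [6], and mixtures of caps are the case of Williamson's representation [11] used in [10]. Sums and projections of spherically symmetric vectors were studied by Kingman [7] and Eaton [3], and such sums appear in the study of Khinchin inequalities [1]. Latała and Oleszkiewicz [8] combine a two-coefficient comparison with a mixture representation of the other summands, for uniform variables. Fafe [5] lifts a two-coordinate comparison to obtain a convex ordering of squared projections of $\ell_p$ balls. Related comparisons have short proofs for Gaussian scale mixtures [4], and under positivity and log-convexity assumptions on Fourier transforms [9], but those hypotheses do not cover the theorem considered here.

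## 2 Definitions and Properties of Caps

**Definition 1** *A symmetric density $p$ is **strongly super-Gaussian** if $g(v)\triangleq\log p(\sqrt v)$ is convex on $(0,\infty)$.*

The density is Gaussian exactly when $g$ is affine. For an even function $\varphi$, the star-shape condition of [10] says that $\varphi'(y)/y$ is non-increasing on $(0,\infty)$. We use it in integrated form, which allows $\varphi'$ to jump.

**Definition 2** *For even $\varphi$, the derivative $\varphi'$ is **star-shaped downward** if $F(v)\triangleq\varphi(\sqrt v)$ is concave on $(0,\infty)$. We call $\varphi$ **quadratic** if $F$ is affine.*

Thus $\mu\triangleq-F''$ is a non-negative measure on $(0,\infty)$, and $\mu=0$ exactly when $\varphi$ is quadratic.

**Definition 3** *The **caps** are the functions $k_a(y)\triangleq(a-y^2)_+$, $a>0$. A **mixture of caps** is a function equal almost everywhere to $\int k_b(y)\,\nu(db)$, for some nonzero, non-negative measure $\nu$ on $(0,\infty)$.*

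Throughout this section, $s_1,\dots,s_n$ are i.i.d. with a strongly super-Gaussian density $p$ and zero mean, so that $E|s_i|<\infty$. The function $\varphi$ is even, $\varphi'$ is star-shaped downward, and

$$J(\mathbf c)\triangleq E\{\varphi(\mathbf c^T\mathbf s)\}$$

exists and is finite for every unit vector $\mathbf c$.

### 2.1 Reduction to Caps

**Lemma 1** *For unit vectors $\mathbf c$ and $\tilde{\mathbf c}$,*

$$J(\mathbf c)-J(\tilde{\mathbf c})=\int\Big(E\{k_a(\tilde{\mathbf c}^T\mathbf s)\}-E\{k_a(\mathbf c^T\mathbf s)\}\Big)\,\mu(da).\tag{1}$$

*Proof.* Suppose first that the sources have finite variance. Taylor's formula gives

$$F(v)=F(1)+F'(1+)(v-1)-\int_{(0,1]}(a-v)_+\,\mu(da)-\int_{(1,\infty)}(v-a)_+\,\mu(da).$$

Put $v=(\mathbf c^T\mathbf s)^2$, take expectations by Tonelli's theorem, and subtract the same identity for $\tilde{\mathbf c}$. Affine functions of $v$ cancel, since $\mathbf c^T\mathbf s$ and $\tilde{\mathbf c}^T\mathbf s$ have equal variance. As $(v-a)_+=(a-v)_++v-a$, we obtain (1).

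If the variance is infinite, then $F'(\infty)=0$. Otherwise $|\varphi(y)|\ge\varepsilon y^2$ for some $\varepsilon>0$ and all large $|y|$, and $\varphi(s_1)$ would not be integrable. Hence

$$F(v)=F(1)+\int\big((a-1)_+-(a-v)_+\big)\,\mu(da).$$

For each $v$ the integrand has one sign, so its absolute value integrates to $|F(v)-F(1)|$. We may therefore take expectations by Fubini's theorem and subtract as before. $\square$

### 2.2 Scale Mixtures and Spherical Symmetry

If a vector is uniform on the unit sphere in $\mathbb R^d$, $d\ge2$, its first coordinate has density proportional to $(1-y^2)^{(d-3)/2}$ on $(-1,1)$ [7, Eq. (2)]. For the sphere of radius $\sqrt b$ in $\mathbb R^5$, the density is therefore the normalized cap $\frac34b^{-3/2}k_b$. Mixing over the radius, we see that *a probability density is a mixture of caps if and only if it is the density of the first coordinate of a spherically symmetric vector in $\mathbb R^5$.*

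**Lemma 2** *Let $a>0$, and let $u=\sum_i c_is_i$ be any linear combination of the sources, possibly zero. Then $y\mapsto E\{k_a(y+u)\}$ is a mixture of caps.*

*Proof.* The function $P(v)\triangleq p(\sqrt v)=e^{g(v)}$ is convex, so integrability of $p$ forces it to tend to zero at infinity. Hence $P(v)=\int(b-v)_+\,P''(db)$, and $p$ is a mixture of caps.

We may thus choose independent spherically symmetric vectors $\mathbf S_i$ in $\mathbb R^5$ whose first coordinates have density $p$. Let $\mathbf V$ be independent of them and uniform on the sphere of radius $\sqrt a$. Then $\mathbf V-\sum_ic_i\mathbf S_i$ is spherically symmetric, and its first coordinate has density $\frac34a^{-3/2}E\{k_a(y+u)\}$. $\square$

### 2.3 Rotation of Two Sources

The next lemma is the two-source comparison of [2, 10] in the case of a cap, with the exact condition for strictness. As in the formula used there, we pair points of the plane by symmetry.

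**Lemma 3** *If $p$ is not Gaussian, then for every $a>0$ the function*

$$G_a(\theta)\triangleq E\{k_a(s_1\cos\theta+s_2\sin\theta)\}$$

*is strictly decreasing on $[0,\pi/4]$.*

*Proof.* Since $G_a$ is continuous, it suffices to show that $G_a'(\theta)<0$ for $0<\theta<\pi/4$. Put $y=s_1\cos\theta+s_2\sin\theta$ and $z=dy/d\theta=-s_1\sin\theta+s_2\cos\theta$. The pair $(y,z)$ has density

$$q(y,z)=p(y\cos\theta-z\sin\theta)\,p(y\sin\theta+z\cos\theta).$$

The cap is Lipschitz and $E|s_i|<\infty$, so dominated convergence gives

$$G_a'(\theta)=-2E\{yz\,\mathbf 1(|y|<\sqrt a)\}.$$

The quarter turn $(y,z)\mapsto(-z,y)$ preserves $q$ and reverses the sign of $yz$. The square $|y|,|z|<\sqrt a$ therefore contributes nothing. Folding the rest of the strip into the first quadrant, using $q(-y,-z)=q(y,z)$, we get

$$G_a'(\theta)=-4\iint_D yz\,\big(q(y,z)-q(y,-z)\big)\,dy\,dz,\qquad D=\{0<y<\sqrt a<z\}.\tag{2}$$

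We delete from $D$ the null set $y=z\tan\theta$, so that $p$ is never evaluated at zero. Squaring the arguments of $p$ gives

$$\log q(y,\pm z)=g(m-d_\pm)+g(m+d_\pm),$$

where

$$m=\tfrac12(y^2+z^2),\qquad d_\pm=\tfrac12(z^2-y^2)\cos2\theta\pm yz\sin2\theta.$$

On $D$, both $(z^2-y^2)\cos2\theta$ and $yz\sin2\theta$ are positive, so $d_+>|d_-|$. By convexity of $g$ we have $q(y,z)\ge q(y,-z)$, with equality only if $g$ is affine on $I(y,z)\triangleq(m-d_+,m+d_+)$. Thus $G_a'(\theta)\le0$.

If $G_a'(\theta)=0$, the continuous integrand in (2) vanishes throughout $D$, so $g$ is affine on every $I(y,z)$. These open intervals cover $(0,\infty)$. Indeed, their midpoints range over $(a/2,\infty)$, and their left endpoints $(y\cos\theta-z\sin\theta)^2$ tend to zero if we fix $z\in(\sqrt a,\sqrt a\cot\theta)$ and let $y\to z\tan\theta$. Hence $g$ is affine and $p$ is Gaussian, a contradiction. $\square$

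## 3 Local Minima and Separation in ICA

We can now prove Theorem 6 of [10].

**Theorem 1** *Let $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is invertible and the $s_i$ are i.i.d., zero mean, strongly super-Gaussian, and not Gaussian. Let $\varphi$ be even and not quadratic, with $\varphi'$ star-shaped downward. Suppose that*

$$L(\mathbf w)=E\{\varphi(\mathbf w^T\mathbf x)\}$$

*is finite on the set $\|\mathbf A^T\mathbf w\|=1$, which is the unit sphere in the whitened case of orthogonal $\mathbf A$. Then $\mathbf w$ is a local minimum of $L$ on this set if and only if $\mathbf w^T\mathbf A=\pm\mathbf e_j^T$ for some $j$. All of these minima are global.*

*Proof.* With $\mathbf c=\mathbf A^T\mathbf w$ we have $L(\mathbf w)=J(\mathbf c)$, and $J$ is unchanged by permutations and sign changes of the coordinates. Suppose that the unit vector $\mathbf c$ has at least two nonzero entries. We may assume $c_1\ge c_2>0$. Then $\mathbf c=\mathbf c_{\theta_0}$ for some $\rho>0$ and $0<\theta_0\le\pi/4$, where

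$$\mathbf c_\theta\triangleq(\rho\cos\theta,\ \rho\sin\theta,\ c_3,\dots,c_n)^T.$$

Fix $a>0$, and let $\nu$ be the mixing measure given by Lemma 2 for $u=\sum_{i\ge3}c_is_i$. The variable $\rho(s_1\cos\theta+s_2\sin\theta)$ has a density and is independent of $u$. Since $k_b(\rho y)=\rho^2k_{b/\rho^2}(y)$, we obtain

$$E\{k_a(\mathbf c_\theta^T\mathbf s)\}=\rho^2\int G_{b/\rho^2}(\theta)\,\nu(db).$$

This quantity is finite, and by Lemma 3 it is strictly decreasing on $[0,\pi/4]$. As this holds for every $a$, and $\mu\ne0$, Lemma 1 gives

$$J(\mathbf c_\theta)<J(\mathbf c),\qquad 0\le\theta<\theta_0.\tag{3}$$

Letting $\theta$ approach $\theta_0$ shows that $\mathbf c$ is not a local minimum.

Taking $\theta=0$ in (3) lowers $J$ and removes one nonzero entry. Repeating this step gives $J(\mathbf c)>J(\mathbf e_1)$. Since $J(\pm\mathbf e_j)=J(\mathbf e_1)$ for every $j$, the vectors $\pm\mathbf e_j$ are global minima. $\square$

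*Remark.* The statement in [10] leaves evenness, finiteness, non-degeneracy, and whitening implicit. Evenness of $\varphi$ is used in its proof, and finiteness makes $L$ a real-valued function.

For non-degeneracy, that proof assumes that $\varphi'(y)/y$ and $(\log p)'(y)/y$ are strictly monotone on a common interval. Our condition is weaker, and it cannot be relaxed when $n\ge2$, since $L$ is constant if $p$ is Gaussian or $\varphi$ is quadratic.

That proof also identifies the constraints on $\mathbf w$ and $\mathbf c$, which amounts to whitening. A common scale factor can be absorbed into the sources, but for general $\mathbf A$ the constraint $\|\mathbf w\|=1$ would make the claim false. For example, if $p(y)=\frac12e^{-|y|}$, then $E|\alpha s_1+\beta s_2|=\beta+\alpha^2/(\alpha+\beta)$ for $\alpha\ge0$ and $\beta>0$. With $\varphi(y)=|y|$ and $\mathbf A=\mathrm{diag}(1,2)$, this gives $L(\sin\varepsilon,\cos\varepsilon)=2-\varepsilon^2/2+O(|\varepsilon|^3)$. The separating vector $\mathbf e_2$ is then a strict local maximum on the unit circle.

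## 4 Conclusion

We proved the theorem of Palmer, Kreutz-Delgado, and Makeig by testing only against parabolic caps. The proof also shows where each hypothesis on the sources acts. The sources held fixed in a rotation need only have densities convex in $y^2$. Log-convexity in $y^2$ and equality of the densities are used for the rotated pair. Neither smoothness of $p$ and $\varphi$ nor finite variance is required.
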